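# Deterministic Equalized Coverage for Groups Selected by an Adaptive Auditor, at Nearly the Rate for Prespecified Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor inspects a classifier, names a group that should be protected, receives a repaired classifier, and repeats this $k$ times. We show that one i.i.d. calibration sample of size $n$ can support the whole audit. The groups may be arbitrary and the auditor may know the data distribution, provided it learns about the sample only through the released classifiers.

With high probability, the prediction sets of every release have miscoverage close to $\alpha$ in every group $G$ named so far, at every level $\alpha$. Up to factors polylogarithmic in $n$ and in the number $L$ of labels, the error is at most
$$\sqrt{\frac{\alpha\log(2k)}{n\,\mathbb P(G)}}+\frac{\log(2k)}{n\,\mathbb P(G)}.$$
For two labels, $\alpha\le1/4$ and $n\alpha\mathbb P(G)\ge\log k$, this is optimal up to those factors among methods that release the adaptive prediction sets of a classifier, even if the groups are fixed in advance. The calibration procedure is deterministic, runs in polynomial time, and needs no smoothness assumption. With high probability it increases the log loss by at most $\lceil\log_2L\rceil/n$.

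## 1 Introduction

### 1.1 Fairness Audits and the Reuse of Calibration Data

Equalized coverage [2] asks that prediction sets attain their nominal level within each protected group. The groups that need protection are often unknown when a model is built. Zhou and Sesia [1] therefore use the calibration data both to select a sensitive attribute and to calibrate for it. Their method applies a specified selection rule to a fixed list of attributes, and it protects only what that rule selects.

An audit need not stop there. Repairing one group can harm another. A user who studies the repaired model may find a new intersection of attributes, or train a network to locate the remaining failures. Such groups belong to no class fixed in advance. They also depend on the calibration sample, through every earlier repair.

This paper asks how much accuracy is lost when groups are selected in this way. We show that at most polylogarithmic factors are lost, even for very small groups and very small error levels.

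### 1.2 Background on Prediction Sets for Classification

The calibration data are $n\ge2$ i.i.d. copies of $(X,Y)\in\mathcal X\times[L]$, where $L\ge2$ and the distribution is arbitrary. A *classifier* is a conditional distribution $p(y\mid x)$, with log loss $\mathcal L(p)=\mathbb E[-\log p(Y\mid X)]$. A fixed pre-trained classifier $\hat p$ is given. All sets, functions and strategies are measurable.

We use the adaptive prediction sets of [3]. Sort the labels by decreasing $p(y\mid x)$, breaking ties by index. With $U\sim\mathrm{Unif}[0,1]$ independent of everything else, put
$$u_p(x,y)=U\,p(y\mid x)+\sum_{y'\text{ after }y}p(y'\mid x),\qquad C_{p,\alpha}(x)=\{y:u_p(x,y)>\alpha\}.$$
If the label is drawn from $p(\cdot\mid x)$, then $u_p$ is uniform. These sets have the smallest expected size among those with conditional coverage $1-\alpha$ under $p$.

For a group $G\subseteq\mathcal X$ with $\mathbb P(G):=\mathbb P[X\in G]>0$, define
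$$\mathrm{err}(p,\alpha,G)=\mathbb P[Y\notin C_{p,\alpha}(X)\mid X\in G].$$
The probability is over a fresh $(X,Y,U)$, with $p$ and $G$ held fixed. It is therefore conditional on both the calibration data and the selection.

Suppose a single group is fixed in advance, and split conformal prediction is applied to its members alone. The resulting miscoverage fluctuates around $\alpha$ on the scale $\sqrt{\alpha(1-\alpha)/(n\mathbb P(G))}$ [4]. This is our benchmark.

### 1.3 Preview of the Contributions: Coverage throughout an Audit

An *audit* has $k$ rounds. In round $t$, the auditor names a group $G_t$ and the procedure releases a classifier $p_t$. The auditor may use the full descriptions of $p_1,\dots,p_{t-1}$, the true distribution, independent randomness and unlimited computation. It has no other access to the calibration sample. Section 3.2 relaxes this last condition.

We construct a deterministic procedure such that, with probability at least $1-\beta$,
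$$\Big|\sqrt{\mathrm{err}(p_t,\alpha,G_s)}-\sqrt\alpha\Big|\le\frac{\varepsilon}{\sqrt{\mathbb P(G_s)}}\tag{1}$$
for all $s\le t\le k$ with $\mathbb P(G_s)>0$ and all $\alpha\in(0,1)$. Here, for a universal constant $C$,
$$\varepsilon=\varepsilon(k,\beta)=C\,\lceil\log_2L\rceil\,\log^4 n\,\sqrt{\frac{\log(nk/\beta)}{n}}.\tag{2}$$
Squaring (1) gives
$$|\mathrm{err}(p_t,\alpha,G_s)-\alpha|\le2\varepsilon\sqrt{\frac{\alpha}{\mathbb P(G_s)}}+\frac{\varepsilon^2}{\mathbb P(G_s)}.$$

Up to logarithms, each group is thus calibrated as well as if it had been the only group and had been named in advance. If $k$, $L$ and $1/\beta$ are polynomial in $n$ and $\alpha$ is fixed, the bound is informative for groups with only polylogarithmically many expected calibration points.

### 1.4 Outline

Section 2 describes the method and states its guarantees. Section 3 gives a lower bound and treats auditors who inspect the raw data. Section 4 discusses limitations. Appendix A1 contains the proofs.

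### 1.5 Related Works

**Group-conditional coverage.** Guarantees for overlapping groups appear in [5, 6, 7, 8], and lower bounds in [8, 9]. They concern a family fixed before calibration, and they pay for its size or dimension. Zhou and Sesia [1] select attributes from the data, and Xu et al. [10] learn groups from a representation. Neither treats an unrestricted auditor who reacts to successive repairs.

**Iterative repair.** Correcting a model whenever a test fails, and counting the corrections through a decreasing loss, is the method of multicalibration [11] and outcome indistinguishability [12]. Our interaction resembles the bias bounties of [13].

To reach error $e$ in $\mathbb P[Y\notin C(X),X\in G]$, this approach makes about $e^{-2}$ corrections. Paying for them with fresh data or by description length takes about $e^{-4}$ observations. Paying through differential privacy takes about $e^{-3}$ [14, 17]. These standard analyses give the rates $n^{-1/4}$ and $n^{-1/3}$. The rate in (1) is $n^{-1/2}$, with the right dependence on both $\mathbb P(G)$ and $\alpha$, and it uses no privacy noise.

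**Adaptive data analysis.** On a rich domain, no method can even estimate the masses of more than order $n^2$ adaptively chosen groups [18]. Our procedure never reports these masses. Lyu and Talwar [19] prove a lower bound of order nearly $e^{-3}$ for mechanisms that are accurate on the sample as well as on the population. Our classifiers are not required to fit the sample. Cohen et al. [20] study whether randomness is necessary for general adaptive queries.

**Borrowed tools.** The union bound over short transcripts comes from [15, 16], and checking one sample against another comes from [15]. Inequality (A2) below is an offset inequality in the sense of [22]. Converting a test on a string into tests on successive symbols is a hybrid argument, used for log loss in [23]. Retiring individual points is reminiscent of [21].

## 2 Method

Put $h=\lceil\log_2L\rceil$. We assume $n\ge256$ and $h\le n$. Otherwise $\varepsilon\ge1$ for a suitable $C$, and it suffices to release $\hat p$.

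We solve a more general problem. A *test* $g$ assigns to each classifier $p$ a function $g_p:\mathcal X\times[L]\to[0,1]$. Its true and predicted means are
$$\mathrm{true}(g,p)=\mathbb E\,g_p(X,Y),\qquad\mathrm{pred}(g,p)=\mathbb E\sum_yp(y\mid X)\,g_p(X,y).$$
The auditor submits at most $M$ tests, one per round. After each round, the two means should nearly agree for every test submitted so far.

### 2.1 Representing Labels by Balanced Binary Decisions

Assign distinct codewords in $\{0,1\}^h$ to the labels, and decode unused words arbitrarily. Let $\kappa$ be the smallest odd integer at least $16\log n$, and put $H=h\kappa$.

Expand the codeword of $Y$ into a longer string. Before each of its bits, write $\kappa$ independent *copies* of that bit, each flipped with probability $1/4$. By Hoeffding's inequality, the majority of the copies differs from the bit with probability at most $e^{-\kappa/8}\le n^{-2}$.

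The *state* of a partial string consists of $x$, the code bits already written, and the numbers of zeros and ones among the copies of the current bit. A state at which a copy comes next is a *context*. Let $B_d$ be the $d$-th copy in the string and $W_d$ its context, for $d\in[H]$. A context determines its *depth* $d$. By construction,
$$\pi^*(w):=\mathbb P[B_d=1\mid W_d=w]\in[1/4,3/4].$$

Our model assigns each context a probability $\pi(w)\in[1/4,3/4]$, with logit $\theta(w)\in[-\log3,\log3]$. It generates copies according to $\pi$. After $\kappa$ copies, it writes their majority with probability $1-n^{-2}$ and the opposite bit otherwise. Decoding the $h$ bits defines a classifier $p_\pi$.

Initially, $\pi(w)$ is the probability that the next copy is 1 when the label is drawn from $\hat p$ and expanded as above. Where this is undefined, take $1/2$.

For a function $\varphi(w,b)$, write
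$$\bar\varphi(x,y)=\frac1H\sum_{d=1}^H\mathbb E[\varphi(W_d,B_d)\mid X=x,Y=y],\qquad P\varphi=\mathbb E\,\bar\varphi(X,Y).$$
The flips are integrated out in $\bar\varphi$, so they are never sampled. We also use the pointwise inner product $\langle F,\varphi\rangle(w)=\sum_{b\in\{0,1\}}F(w,b)\varphi(w,b)$ and its norm $\|F\|(w)$.

### 2.2 Checking a Proposed Repair

Set
$$J=\lceil\log_2n\rceil,\quad N=\Big\lfloor\frac n{J(J+1)}\Big\rfloor,\quad T=M^2n^6,\quad\ell=\log\frac{8nT}\beta,\quad\tau=\frac{32\ell}N,\quad\eta_0=\frac1{\sqrt{32J}}.$$
Then $J\ge8$, $J(J+1)\le n$ and $\tau\ge32/n$.

Form disjoint blocks of $N$ observations, indexed by a *tier* $r\in[J]$ and a position $j\in[J+1]$. Let $P_{r,j}\varphi$ be the average of $\bar\varphi$ over block $(r,j)$. Each block carries a correction function $F_{r,j}(w,b)$, initially zero, and gives the corrected estimate
$$E_{r,j}\varphi=P_{r,j}\big[\varphi+\langle F_{r,j},\varphi\rangle\big].$$
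Every context also has a tier $\rho(w)$, initially 1.

---

**Algorithm 1: Checking a direction.**

*Input:* a tier $r\in[J]$ and a function $v(w)$ with $|v|\le\eta_0$ that vanishes outside $\{\rho=r\}$. The index $r$ is omitted below.

1. Put $q(w,b)=v(w)\,(b-\pi(w))$.
2. For $\varphi\in\{v^2,q\}$ and $j=1,\dots,J$, make the *comparison at link $j$*:
$$|E_{j+1}\varphi-E_j\varphi|>P_j\|\varphi\|^2+P_{j+1}\|\varphi\|^2+\tau.$$
If it holds, let $\sigma$ be the sign of $E_{j+1}\varphi-E_j\varphi$ and do the following.
   - Set $F_j\leftarrow F_j+\sigma\varphi$ and $F_{j+1}\leftarrow F_{j+1}-\sigma\varphi/2$.
   - Move to tier $r+1$ every context $w$ of tier $r$ with $\max_i\|F_i\|(w)>1/4$.
   - Return **alarm**.
3. Make the *comparison at link 0*:
$$|E_1q|>120J\,(P_1v^2+J\tau).$$
If it holds, set $\theta\leftarrow\theta+\operatorname{sign}(E_1q)\,v$, clip $\theta$ to $[-\log3,\log3]$, and return **alarm**.
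4. Return **pass**.

---

The first block decides when the model changes, so the auditor can overfit it. The second block detects this and corrects the first, the third corrects the second, and so on. We will show that link $j\ge1$ raises at most $2^{1-j}$ times as many alarms as link 0. The last link then raises none, so the last block is effectively fresh.

A correction can grow large where a block has too few observations. Such contexts move to the next tier, which has its own data. We will show that each tier receives at most half the mass of the previous one.

### 2.3 Constructing the Prediction Sets

Fix a test $g$ and the current $p=p_\pi$. For each state, let $\Gamma$ be the expected value of $g_p$ when the model completes the string from that state. For a context $w$, let $w0$ and $w1$ be its two successor states, and define
$$\Delta_g(w)=\Gamma(w1)-\Gamma(w0)\in[-1,1].$$

---

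**Algorithm 2: One round of the audit.**

1. Add the new test to the list of submitted tests.
2. Perform a *sweep*. For every listed test $g$, every $d\in[H]$, every $r\in[J]$ and every $\eta\in\{\eta_02^{-i}:0\le i\le J\}$, run Algorithm 1 with
$$v=\eta\,\Delta_g\,\mathbf 1\{\text{depth}\le d,\ \rho=r\}.$$
3. After any alarm, abandon the sweep and start a new one from the updated state.
4. When a sweep finishes without an alarm, release $p_\pi$.

If the audit reaches $T$ comparisons in total, make no further changes and keep releasing the current classifier.

---

**Theorem 1.** *Let the calibration data be i.i.d., and let $\beta\in(0,1)$. Suppose at most $M$ tests $g_1,g_2,\dots$ are chosen by an auditor whose only access to these data is through earlier releases. With probability at least $1-\beta$, the releases of Algorithm 2 satisfy, for all $s\le t$,*
$$\Big|\sqrt{\mathrm{true}(g_s,p_t)}-\sqrt{\mathrm{pred}(g_s,p_t)}\Big|\le\varepsilon(M,\beta)\qquad\text{and}\qquad\mathcal L(p_t)\le\mathcal L(\hat p)+\frac hn.$$

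When the auditor names a group $G$, we submit the $n$ tests
$$g_p(x,y)=\mathbf 1\{x\in G\}\;\mathbb P_U[u_p(x,y)\le\alpha],\qquad\alpha\in\{1/n,2/n,\dots,1\},\tag{3}$$
and release the classifier obtained after the last of them.

**Theorem 2.** *Let the calibration data be i.i.d., and let the groups be chosen by an auditor as in Section 1.3. Run Algorithm 2 with the tests (3) and $M=kn$. With probability at least $1-\beta$, inequality (1) holds for all $s\le t\le k$ with $\mathbb P(G_s)>0$ and all $\alpha\in(0,1)$, and $\mathcal L(p_t)\le\mathcal L(\hat p)+h/n$ for all $t$.*

*The calibration is deterministic. Calibration and prediction use a number of real operations and group-membership evaluations that is polynomial in $n$, $k$ and $L$.*

The log-loss bound keeps the repaired model close to the truth whenever the original model was. Let $p^*$ be the true conditional distribution. By Pinsker's inequality, the feature-conditional coverage error of $p_t$, maximized over $\alpha$ and averaged over $X$, is at most
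$$\sqrt{\big(\mathcal L(\hat p)-\mathcal L(p^*)+h/n\big)/2}.$$

Conservative coverage is also available. If $\alpha\delta>\varepsilon^2$, use the level $(\sqrt\alpha-\varepsilon/\sqrt\delta)^2$ in place of $\alpha$. On the event in Theorem 2, every named group of mass at least $\delta$ then has coverage at least $1-\alpha$.

## 3 Optimality and Selection from the Raw Data

### 3.1 A Lower Bound for Prespecified Groups

The next result is an application of Assouad's method, in the spirit of [9]. It shows that the leading term of our bound is needed even without adaptivity.

**Proposition 3.** *Let $L=2$, $k\ge2$, $\alpha\in(0,1/4]$ and $\delta\in(0,1/2]$. There are a feature distribution and at most $k$ fixed groups, each of mass between $\delta$ and $2\delta$, with the following property. For every possibly randomized method that outputs a classifier $p$ from $n$ observations, some conditional distribution of $Y$ gives*
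$$\mathbb E\max_G|\mathrm{err}(p,\alpha,G)-\alpha|\ge\frac1{64}\min\Bigg\{\alpha,\sqrt{\frac{\alpha\lfloor\log_2k\rfloor}{n\delta}}\Bigg\}.$$

### 3.2 Auditors Who Inspect the Calibration Sample

The guarantee is simultaneous over the named groups. One may therefore name every level of every sensitive attribute, and then choose among the attributes by any rule that uses the calibration data. Direct inspection may also steer the rest of the audit.

**Corollary 4.** *Suppose the auditor may additionally ask at most $b$ adaptively chosen yes/no questions about the entire calibration sample. Run the procedure with $\beta2^{-b}$ in place of $\beta$. Then the conclusions of Theorem 2 hold with probability at least $1-\beta$, with $\log(nk/\beta)$ in (2) replaced by $b+\log(nk/\beta)$.*

For example, using the sample to pick one of $K$ attributes, or none, costs $\lceil\log_2(K+1)\rceil$ questions.

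## 4 Discussion

Protected groups need not be listed in advance, drawn from a simple class, or chosen by a known rule. A single calibration sample can serve a long sequence of audits and repairs, at nearly the accuracy possible for prespecified groups.

The results have limits. They assume independent observations, which is stronger than exchangeability. They give approximate coverage with high probability, whereas classical conformal guarantees hold exactly on average over the sample. The constants and the factor $\log^4n$ are too large for samples of ordinary size, and we report no experiments. It remains open whether the polylogarithmic overhead can be reduced to a constant.

## References

1. Y. Zhou and M. Sesia. Conformal classification with equalized coverage for adaptively selected groups. NeurIPS, 2024.
2. Y. Romano, R. F. Barber, C. Sabatti and E. Candès. With malice toward none: assessing uncertainty via equalized coverage. Harvard Data Science Review, 2020.
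3. Y. Romano, M. Sesia and E. Candès. Classification with valid and adaptive coverage. NeurIPS, 2020.
4. V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.
5. R. F. Barber, E. Candès, A. Ramdas and R. Tibshirani. The limits of distribution-free conditional predictive inference. Information and Inference, 2021.
6. C. Jung, G. Noarov, R. Ramalingam and A. Roth. Batch multivalid conformal prediction. ICLR, 2023.
7. I. Gibbs, J. Cherian and E. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616.
8. K. Bairaktari, J. Wu and Z. S. Wu. Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264.
9. F. Areces, C. Cheng, J. Duchi and R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. COLT, 2024.
10. S. Xu et al. Fair conformal classification via learning representation-based groups. arXiv:2605.12195.
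11. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
12. C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Outcome indistinguishability. STOC, 2021.
13. I. Globus-Harris, M. Kearns and A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
14. N. Haghtalab, M. Jordan and E. Zhao. A unifying perspective on multi-calibration: game dynamics for multi-objective learning. NeurIPS, 2023.
15. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
16. A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
17. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
18. T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. arXiv:1410.1228.
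19. X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
20. E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085.
21. H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
22. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
23. D. Alvarez-Melis, V. Garg and A. Kalai. Are GANs overkill for NLP? NeurIPS, 2022.

## A1 Mathematical Proofs

Within a fixed tier, we omit the index $r$. Let $a_j$ be the number of alarms raised so far at link $j$ of that tier, for $0\le j\le J$, and put $a_{J+1}=0$.

Two facts hold whatever the outcomes of the comparisons. First,
$$\|q\|^2\le v^2\le1/16\qquad\text{and}\qquad\|v^2\|^2=2v^4\le1/16.$$
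Second, $F_{r,j}(w,\cdot)$ changes only while $w$ is in tier $r$, and its norm is at most $1/4$ before each change. Hence $\|F_{r,j}\|\le1/2$ everywhere, at all times.

### A1.1 The Good Event

For a fixed $\varphi$ with $|\varphi|\le1$, any block, and any $t>0$, the following holds with probability at least $1-e^{-t}$:
$$P_{r,j}\varphi\ge P\varphi-P\varphi^2-t/N.\tag{A1}$$
Indeed, $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $\bar\varphi^2\le\overline{\varphi^2}$ by Jensen's inequality. Thus $\mathbb Ee^{-\bar\varphi}\le\exp(-P\varphi+P\varphi^2)$. Independence and Markov's inequality give (A1).

**Lemma A1.** *With probability at least $1-\beta$, both statements below hold in every tier, throughout the first $T$ comparisons.*

*(i) For every $j\in[J+1]$,*
$$P_j\Big[F_j+\tfrac12\|F_j\|^2\Big]\ge PF_j+\tfrac14P\|F_j\|^2-\tfrac\tau4(a_{j-1}+a_j).\tag{A2}$$

*(ii) In every call of Algorithm 1 that begins while $a_J=0$,*
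$$|P_{J+1}\varphi-P\varphi|\le P\varphi^2+\tau/32\qquad\text{for }\varphi\in\{v^2,q\}.\tag{A3}$$

*Proof.* Fix a block $(r,j)$. Condition on all other blocks and on the auditor's randomness. The block affects the run only through the comparisons at links $j-1$ and $j$ of tier $r$. Each comparison has three possible outcomes: no alarm, or an alarm with one of two signs.

Record the alarms among these comparisons as a list of pairs (time in $[T]$, sign). Given the list, the run can be simulated without reading the block. There are at most $(2T)^i$ lists of length $i$.

For each list that describes a possible sequence of outcomes, let $F$ be the simulated value of $F_{r,j}$ just after its last entry. This is a fixed function with $\|F\|\le1/2$. At every moment of the actual run, $F_{r,j}$ is the function attached to the current list, whose length is $a_{j-1}+a_j$.

For a list of length $i\ge1$, apply (A1) with $t=i\ell$ to
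$$\varphi=\tfrac18\big(F+\tfrac12\|F\|^2\big).$$
We have $|\varphi|\le\frac5{32}\|F\|$, so $\varphi^2\le\|F\|^2/32$. Multiplying (A1) by 8 gives (A2), because $8\ell/N=\tau/4$. For the empty list, $F=0$ and (A2) is trivial. The failure probability for this block is at most
$$\sum_{i\ge1}(2Te^{-\ell})^i\le4Te^{-\ell}.$$

For (ii), take $j=J+1$ and simulate the run with the empty list. The functions $v$ and $q$ in its calls do not depend on this block, and they agree with the actual ones while $a_J=0$. Apply (A1) with $t=\ell$ to $\pm v^2$ and $\pm q$ in each of at most $T$ calls. The failure probability is at most $4Te^{-\ell}$.

There are at most $n$ blocks, so the total failure probability is at most $8nTe^{-\ell}=\beta$. ∎

Until the end of the proof of Theorem 1, we work on this event.

### A1.2 Controlling the Corrections

**Lemma A2.** *In every tier and at all times,*
$$\tau\sum_{j=1}^J2^ja_j+\sum_{j=1}^{J+1}2^jP\|F_j\|^2\le2\tau a_0.\tag{A4}$$

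*Proof.* Define
$$A=\sum_{j=1}^J2^ja_j,\qquad\Psi=\sum_{j=1}^{J+1}2^jP_j\Big[F_j+\tfrac12\|F_j\|^2\Big].$$
Initially $\Psi=0$, and alarms at link 0 do not change it. An alarm at link $j\ge1$ changes $\Psi$ by
$$2^j\Big(-|E_{j+1}\varphi-E_j\varphi|+\tfrac12P_j\|\varphi\|^2+\tfrac14P_{j+1}\|\varphi\|^2\Big)\le-2^j\tau.$$
Hence $\Psi\le-\tau A$.

Every update preserves the identity $\sum_j2^jF_j=0$. When we sum (A2) with weights $2^j$, the terms $PF_j$ therefore cancel. Since $\sum_{j=1}^{J+1}2^j(a_{j-1}+a_j)=2a_0+3A$, we obtain
$$-\tau A\ge\Psi\ge\tfrac14\sum_j2^jP\|F_j\|^2-\tfrac\tau4(2a_0+3A).$$
Rearranging gives (A4). ∎

### A1.3 Accuracy of a Check

Define the conditional logistic risk and its average by
$$R_w(z)=\log(1+e^z)-\pi^*(w)z,\qquad\mathcal R=P\big[R_w(\theta(w))\big].$$

**Lemma A3.** *Consider a call of Algorithm 1 that reaches link 0 while $a_J=0$ in its tier. If it raises an alarm, then $\mathcal R$ decreases by at least $J^2\tau$. If it passes, then*
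$$|Pq|\le733J\,(Pv^2+J\tau).\tag{A5}$$

*Proof.* Put $s_j=P_jv^2$, $s^*=\max_js_j$, $S_j=s_j+J\tau$ and $V=Pv^2+J\tau$.

We first compare each $S_j$ with $V$. Wherever $v\ne0$, we have $\|F_j\|\le1/4$, and so $|F_j(w,0)+F_j(w,1)|\le1/2$. Hence
$$s_j/2\le E_jv^2\le3s_j/2.$$
No link raised an alarm on $v^2$, so
$$|E_{j+1}v^2-E_jv^2|\le2\eta_0^2(s_j+s_{j+1})+\tau\le\frac{s^*}{8J}+\tau.$$
Summing over at most $J$ links gives $s^*/2\le3s_j/2+s^*/8+J\tau$ for every $j$. Thus $s^*\le4s_j+3J\tau$, and any two of the $S_j$ are within a factor 4.

Inequality (A3) and $v^4\le v^2/2$ give $V/2\le S_{J+1}\le3V/2$. Therefore
$$V/8\le S_j\le6V\qquad\text{for all }j.\tag{A6}$$

No link $j\ge1$ raised an alarm on $q$ either, so $|E_{j+1}q-E_jq|\le S_j+S_{j+1}\le12V$. Since $a_J=0$, we have $F_{J+1}=0$, and (A3) gives $|E_{J+1}q-Pq|\le V$. Consequently,
$$|E_1q-Pq|\le13JV.\tag{A7}$$

If the call passes, then $|E_1q|\le120JS_1\le720JV$, and (A5) follows from (A7).

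If it raises an alarm with sign $\sigma$, then $|E_1q|>15JV$ by (A6), so $\sigma Pq\ge2JV$. We have $R_w'(\theta(w))=\pi(w)-\pi^*(w)$ and $R_w''\le1/4$. Before clipping, the update therefore lowers $\mathcal R$ by at least
$$\sigma Pq-\tfrac18Pv^2\ge JV\ge J^2\tau.$$
Clipping cannot raise $R_w$, which is convex and has its minimizer in $[-\log3,\log3]$. ∎

### A1.4 The Tiers Shrink Geometrically

Let $\mu_r=P\mathbf 1\{\rho\ge r\}$ be the current mass of the contexts that have ever entered tier $r$.

**Lemma A4.** *At all times, every tier $r\in[J]$ has $a_J=0$, has raised at most $n$ alarms, and satisfies $\mu_{r+1}\le\mu_r/2$. The limit of $T$ comparisons is never reached.*

*Proof.* Fix $r$. Consider any time up to and including the first alarm at link $J$ of this tier, or any time at all if there is no such alarm. By Lemma A3, the updates at link 0 of this tier have lowered $\mathcal R$ by at least $a_0J^2\tau$ in total.

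A context stays in tier $r$ for a single interval of time. During that interval only tier $r$ changes its logit, and outside it tier $r$ does not. The changes to $R_w$ caused by tier $r$ therefore telescope. Since $0\le R_w\le\log4<2$ on the allowed logits, the total decrease is at most $2\mu_r$. Thus
$$\tau a_0\le2\mu_r/J^2\le\mu_r/32.\tag{A8}$$

In particular, $a_0\le n/1024$. By (A4), $2^Ja_J\le2a_0<n\le2^J$. So a first alarm at link $J$ cannot occur, and (A8) holds at all times. Inequality (A4) also bounds the number of alarms in the tier by $3a_0\le n$.

A context that has left tier $r$ has $\|F_{r,j}\|>1/4$ for some $j$, and this value never changes again. Markov's inequality, (A4) and (A8) give
$$\mu_{r+1}\le16\sum_jP\|F_{r,j}\|^2\le16\tau a_0\le\mu_r/2.$$

Finally, each sweep begins with a new test or follows an alarm. There are thus at most $M+Jn\le Mn^2$ sweeps. Since $H\le n^2$, each contains at most $MHJ(J+1)(2J+1)<Mn^4$ comparisons. The total is less than $T$. ∎

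### A1.5 Proof of Theorem 1

**Accuracy.** Fix a release $p=p_\pi$ and a test $g$ submitted by then. Define
$$m_d=\mathbb E\,\Gamma(W_d)\quad(d\le H),\qquad m_{H+1}=\mathrm{true}(g,p),\qquad m^*=\max_{d\le H+1}m_d,$$
where the expectations are under the true distribution. Note that $m_1=\mathrm{pred}(g,p)$. Write $\Delta_d=\Delta_g\mathbf 1\{\text{depth}\le d\}$.

Follow $\Gamma$ along the expanded string of $Y$. Writing a copy $b$ in context $w$ changes it by exactly $(b-\pi(w))\Delta_g(w)$. Writing a code bit changes it by at most $n^{-2}$ if the bit agrees with the majority, and by at most 1 otherwise. Disagreement has probability at most $n^{-2}$. Telescoping gives
$$\big|m_{d+1}-m_1-H\,P[\Delta_d(b-\pi)]\big|\le2h/n^2\qquad(d\in[H]).\tag{A9}$$

Because $\pi\in[1/4,3/4]$ and $0\le\Gamma\le1$,
$$\Delta_g(w)^2\le|\Delta_g(w)|\le\max\{\Gamma(w0),\Gamma(w1)\}\le4\Gamma(w).$$
Hence $P\Delta_d^2\le4m^*$.

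In the sweep before the release, every call passed and the state did not change. Sum (A5) over the tiers $r\le J$ and divide by $\eta$. The contexts of tier $J+1$ have mass at most $2^{-J}\le1/n$, by Lemma A4. With $\xi=J\sqrt\tau$, every $\eta$ in the grid satisfies
$$|P[\Delta_d(b-\pi)]|\le733J\Big(4\eta m^*+\frac{\xi^2}\eta\Big)+\frac1n.\tag{A10}$$

If $2\eta_0\sqrt{m^*}\le\xi$, choose $\eta=\eta_0$. Otherwise choose the largest grid value not exceeding $\xi/(2\sqrt{m^*})$. It exists because $\xi/2\ge n^{-1/2}\ge\eta_02^{-J}$. In both cases,
$$4\eta m^*+\xi^2/\eta\le6\xi\sqrt{m^*}+\xi^2/\eta_0.$$

Put $\varepsilon_1=HJ\xi$, and let $C_1,\dots,C_5$ denote universal constants. From (A9) and (A10),
$$|m_d-m_1|\le C_1\big(\varepsilon_1\sqrt{m^*}+\varepsilon_1^2\big)\qquad(d\le H+1).$$
Taking the $d$ that attains $m^*$ and solving the quadratic inequality gives $\sqrt{m^*}\le\sqrt{m_1}+C_2\varepsilon_1$. Therefore
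$$|m_{H+1}-m_1|\le C_3\big(\varepsilon_1\sqrt{m_1}+\varepsilon_1^2\big).$$

If $\sqrt{m_1}\ge\varepsilon_1$, divide by $\sqrt{m_{H+1}}+\sqrt{m_1}$. Otherwise use $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$. Either way,
$$\big|\sqrt{m_{H+1}}-\sqrt{m_1}\big|\le C_4\varepsilon_1=C_4\,h\kappa J^2\sqrt{\frac{32\ell}N}\le C_5\,h\log^4n\sqrt{\frac{\log(nM/\beta)}n}.$$

**Log loss.** We may assume $\mathcal L(\hat p)<\infty$. Let $D(\pi)$ be the Kullback–Leibler divergence of the true law of the expanded string from its law under the model, averaged over $X$.

The model's rule for writing code bits is fixed, so $D(\pi)=H\mathcal R+\text{constant}$. By Lemmas A3 and A4, $D(\pi)$ never increases. The label is a function of the string, so data processing gives
$$\mathcal L(p_\pi)-\mathcal L(p^*)\le D(\pi).$$

It remains to bound the initial value of $D$. Let $\hat Q$ be the law of the string obtained by drawing the label from $\hat p$ and expanding it. The divergence of the true law from $\hat Q$ is $\mathcal L(\hat p)-\mathcal L(p^*)$, because both use the same expansion and the label can be recovered.

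Under $\hat Q$, the probability of the next copy depends on the past only through the context. So $\hat Q$ and the initial model have the same conditional probabilities for all copies.

At each code bit, replacing $\hat Q$ by the model adds at most the model's expected log loss on that bit. This is at most
$$-\log(1-n^{-2})+n^{-2}\log(n^2)\le1/n.$$
The initial value of $D$ is therefore at most $\mathcal L(\hat p)-\mathcal L(p^*)+h/n$. ∎

### A1.6 Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* For the test (3),
$$\mathrm{pred}(g,p)=\alpha\,\mathbb P(G),\qquad\mathrm{true}(g,p)=\mathrm{err}(p,\alpha,G)\,\mathbb P(G).$$
Theorem 1 with $M=kn$ gives the log-loss bound. It also gives (1) at the grid levels, since $\log(nM/\beta)\le2\log(nk/\beta)$.

Miscoverage is nonnegative and nondecreasing in $\alpha$. The square roots of adjacent points of $\{0,1/n,\dots,1\}$ differ by at most $n^{-1/2}$. Hence (1) extends to all levels after enlarging $C$.

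For the running time, each feature value $x$ has $O(L\kappa^2)$ contexts. Given $\theta$, $\rho$ and the corrections at these contexts, dynamic programming computes $p_\pi(\cdot\mid x)$, $\Delta_g$ and $\bar\varphi(x,\cdot)$ in polynomial time, using one membership evaluation. The procedure stores this information at the $n$ calibration points and makes at most $T$ comparisons. To predict at a new point, it replays the recorded alarms there. ∎

*Proof of Corollary 4.* For each string in $\{0,1\}^b$, consider the auditor that uses this string as the answers to its questions. This auditor meets the conditions of Theorem 2, so its run fails with probability at most $\beta2^{-b}$. On every sample, the actual run coincides with one of these $2^b$ runs. A union bound completes the proof. ∎

### A1.7 Proof of Proposition 3

Let $m=\lfloor\log_2k\rfloor$. Give the feature value 0 mass $\delta$, give each of $1,\dots,m$ mass $\delta/m$, and put the remaining mass on one further value. The groups are $G_A=\{0\}\cup A$ for $A\subseteq[m]$. Set
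$$\gamma=\tfrac14\min\Big\{1,\sqrt{m/(n\delta\alpha)}\Big\}.$$
For $\omega\in\{-1,1\}^m$, let label 2 have probability $\alpha(1+\gamma\omega_x)$ at $x\in[m]$, and probability $\alpha$ elsewhere.

Fix a classifier and $x\in[m]$. Let $e_y$ be the probability that its set at $x$ omits label $y$. Let $d_+$ and $d_-$ be its miscoverage at $x$ minus $\alpha$, under the two values of $\omega_x$. We claim that
$$|d_+|+|d_-|\ge\alpha\gamma.\tag{A11}$$

If $|e_1-e_2|\ge1/2$, then $|d_+-d_-|=2\alpha\gamma|e_1-e_2|\ge\alpha\gamma$.

Otherwise, let $p'\le1/2$ be the classifier's probability for its last-ranked label. If $p'<\alpha$, the omission probabilities would be 1 and at most $\alpha$, which we have excluded. So the first-ranked label is never omitted, and the last is omitted with probability $\alpha/p'\in[2\alpha,1/2)$. There are two cases.

- If label 2 is last, the miscoverage is at most $5\alpha/8$.
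- If label 1 is last, the miscoverage is at least $2\alpha(1-5/16)=11\alpha/8$.

Both cases give (A11).

Now take two sign vectors that differ only at $x$. Bounding the Bernoulli divergence by the $\chi^2$ divergence, the Kullback–Leibler divergence between their samples is at most
$$\frac{n\delta}m\cdot\frac{(2\alpha\gamma)^2}{(3\alpha/4)(3/4)}\le\frac{8n\delta\alpha\gamma^2}m\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $d_x$ be the output classifier's miscoverage at $x$ minus $\alpha$. Integrate (A11) against the common part of the two sample distributions. For uniformly random $\omega$, this gives $\mathbb E|d_x|\ge\alpha\gamma/4$.

Let $A=\{x\in[m]:d_x>0\}$, and write $\Lambda(G)=\mathbb P(G)\,(\mathrm{err}(p,\alpha,G)-\alpha)$. Then
$$\frac\delta m\sum_{x=1}^m|d_x|=\Lambda(G_A)-\Lambda(G_{[m]\setminus A})\le4\delta\max_G|\mathrm{err}(p,\alpha,G)-\alpha|.$$
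The expected maximum is thus at least $\alpha\gamma/16$ on average over $\omega$, and hence for some $\omega$. This is the stated bound. ∎
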